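# Underdamped Langevin simulation with optimal dependence on the friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QUICSORT method of Scott, O'Kane, Jelinčič and Foster approximates the underdamped Langevin diffusion with strong error $O(h^3)$, using two gradients and three Brownian integrals per step. We determine how such errors must depend on the friction $\gamma$. For every non-quadratic potential satisfying their assumptions, and every finite choice of Brownian integrals per step, we find the smallest achievable error up to factors independent of $\gamma$ and $h$. When $\gamma h\le1$, this error is $\gamma^2h^3$ for the integrals used by QUICSORT, and $\gamma h^3$ for the exponential integrals that its authors propose as an improvement. The optimum over all choices of three integrals is $h^3/(1+\gamma h)^{3/2}$, and we construct a two-gradient method that attains it. This method has order three at fixed friction and order $3/2$ uniformly up to the overdamped limit. No algorithm based on linear observations of the noise, adaptive or not, has a higher uniform order.

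## 1. Introduction

Sampling from a density $p\propto e^{-f}$ on $\mathbb R^d$ and simulating a particle in a heat bath both lead to the underdamped Langevin diffusion (ULD),
$$dx_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt-\nabla f(x_t)\,dt+\sqrt{2\gamma}\,dW_t. \tag{1}$$
Its stationary law is $\pi=p\otimes\mathcal N(0,I_d)$. We use units in which the mass and the Lipschitz constant of $\nabla f$ equal one.

At fixed friction, the exponential Euler scheme (Cheng et al., 2018), the randomised midpoint method (Shen and Lee, 2019) and UBU (Sanz-Serna and Zygalakis, 2021) have strong orders $1$, $3/2$ and $2$. Building on Foster et al. (2021), Scott et al. (2025) introduced QUICSORT. For $\gamma\ge2$ and small $h$, they bound its error by $Cd^{3/2}h^3$ uniformly in time, where $C$ depends on $\gamma$. Their paper ends with a proposal to improve the method using exponentially weighted Brownian integrals.

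The dependence on $\gamma$ matters because ULD needs a time of order $\gamma$ to relax. The cost of a simulation is therefore governed by $\gamma/h$, and one would like steps with $\gamma h\gg1$ to remain accurate. Leimkuhler et al. (2024) study which splittings stay consistent as $\gamma\to\infty$, and Bréhier (2023) proves strong estimates of order at most one that are uniform in this limit. For the limiting overdamped equation, Runge–Kutta methods reach order $3/2$ (Rößler, 2010; Li et al., 2019; Yang and Wang, 2026). We know of no earlier method with uniform strong order above one, and no lower bound that is sharp in $\gamma$.

To state our results, let $t_n=nh$ and
$$\theta=\gamma h,\qquad \tau=\frac h\gamma,\qquad \omega=\frac{\theta}{1+\theta},\qquad \delta=\sqrt{\tau\omega}=\frac{h}{\sqrt{1+\gamma h}}.$$
Up to constants, $\delta$ is the distance that one coordinate of $x_t$ moves in one step. For a kernel $\varphi\in L^2[0,h]$, write
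$$\operatorname{av}(\varphi)=\frac1h\int_0^h\varphi(s)\,ds,\qquad \|\varphi\|_h^2=\operatorname{av}(\varphi^2),\qquad I_n(\varphi)=\int_{t_n}^{t_{n+1}}\varphi(t_{n+1}-t)\,dB_t,$$
where $B=\sqrt{2/\gamma}\,W$. Four kernels play a special role:
$$\varphi_0=1,\qquad \varphi_1(s)=1-e^{-\gamma s},\qquad \varphi_2(s)=\frac1h\int_0^s\varphi_1,\qquad \varphi_3(s)=\frac1h\int_0^s\varphi_2.$$

**Definition 1 (The fitted method).** Define non-negative constants by
$$a=\operatorname{av}(e^{-\gamma s}),\quad b^2=\operatorname{av}(e^{-2\gamma s})-a^2,\quad \beta^2=\operatorname{av}\big((1-\tfrac sh)\varphi_1^2-\varphi_2^2\big),\quad \rho=\tau\operatorname{av}(\varphi_2).$$
In the coordinates $Q_n=V_n/\gamma$ and $Y_n=X_n+Q_n$, one step is
$$\begin{aligned}
\bar X_n&=Y_n-aQ_n+I_n(\varphi_2),\qquad S_n=bQ_n+\beta I_n(\varphi_0),\\
G_n^-&=\nabla f(\bar X_n-S_n),\qquad G_n^+=\nabla f(\bar X_n+S_n-2\rho G_n^-),\\
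Y_{n+1}&=Y_n+I_n(\varphi_0)-\tfrac\tau2(G_n^-+G_n^+),\\
Q_{n+1}&=e^{-\theta}Q_n+I_n(\varphi_0-\varphi_1)-\tfrac\tau2\big((a-b)G_n^-+(a+b)G_n^+\big).
\end{aligned}$$

This costs two gradients and three Gaussian vectors per step, as QUICSORT does. Throughout, $f$ satisfies the assumptions of Scott et al. (see Section 2.1), $\gamma\ge2$ and $(x_0,v_0)\sim\pi$.

**Theorem 2 (Third order convergence, uniformly in the friction).** There is an absolute constant $C$ such that, if $h\le\gamma/8$ and $V_0=v_0$, the fitted method satisfies, for all $n\ge0$,
$$\|X_n-x_{t_n}\|_{\mathbb L_2}\le\sqrt2\,e^{-mn\tau/32}\|X_0-x_0\|_{\mathbb L_2}+\frac{C\,\Gamma}{m}\,\frac{h^3}{(1+\gamma h)^{3/2}},$$
where $\Gamma=\sqrt d+M_2d+M_3d^{3/2}$.

Our central result shows that this rate is the best possible with three integrals. Given a subspace $\mathcal S\subset L^2[0,h]$, let $e(\mathcal S)$ be the smallest uniform-in-time strong error of any method that sees the noise only through the vectors $I_n(\varphi)$ with $\varphi\in\mathcal S$. The method may know $f$ completely.

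**Theorem 3 (The minimal error).** Suppose that $f$ is not quadratic, $h\le\gamma/400$ and $\dim\mathcal S\le k$. Let $r_j=\operatorname{dist}(\varphi_j,\mathcal S)/\|\varphi_j\|_h$, with the distance measured in $\|\cdot\|_h$. Then
$$e(\mathcal S)\asymp r_0+\delta r_1+\delta^2r_2+\delta^3r_3+\delta^3\sqrt\omega. \tag{2}$$
The implied constants depend only on $f$ and $k$.

Table 1 lists some consequences, which are derived in Section 4.

| Integrals used on each step | Kernels spanning $\mathcal S$ | $e(\mathcal S)$ when $\gamma h\le1$ | $\sup_{\gamma\ge2}e(\mathcal S)$ at fixed $\tau$ |
|---|---|---|---|
| Those of QUICSORT | $1,\ s,\ s^2$ | $\gamma^2h^3$ | $\tau^{1/2}$ |
| Those proposed by Scott et al. | $1,\ e^{-\gamma s},\ se^{-\gamma s}$ | $\gamma h^3$ | $\tau$ |
| Best three (fitted method) | $1,\ s,\ e^{-\gamma s}$ | $h^3$ | $\tau^{3/2}$ |
| Best $k$, for any fixed $k\ge4$ | $1,\ s,\ s^2,\ e^{-\gamma s}$ | $\gamma^{1/2}h^{7/2}$ | $\tau^{3/2}$ |

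*Table 1: Minimal strong errors. Every entry is both an upper and a lower bound, up to constants.*

Lower bounds caused by unobserved noise go back to Clark and Cameron (1980), and Dickinson (2007) treats general Gaussian observations for Lévy area. For ULD, Cao et al. (2021) prove a gradient query lower bound at fixed friction, using potentials with only a Lipschitz gradient. The bounds here hold for each individual smooth, non-quadratic potential, however many gradients are evaluated.

Section 2 fixes notation and derives the method. Section 3 gives a lower bound for adaptive algorithms and outlines the analysis. Section 4 treats the examples. The remaining proofs are in the appendices.

## 2. Notation, definitions and derivation of the fitted method

### 2.1 Assumptions on $f$

We assume that $f\in C^3$, that $mI_d\preceq\nabla^2f\preceq I_d$ for some $m>0$, and that $\nabla^2f$ and $\nabla^3f$ are Lipschitz in operator norm with constants $M_2$ and $M_3$.

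Scott et al. allow an inverse mass $u$ and a Lipschitz constant $M_1$ for $\nabla f$. Multiplying space by $\sqrt{M_1}$ and time by $\sqrt{uM_1}$ reduces their setting to ours. Their condition $\gamma\ge2\sqrt{uM_1}$ then becomes $\gamma\ge2$.

### 2.2 Probability notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|X\|_{\mathbb L_r}=(\mathbb E|X|^r)^{1/r}$. The filtration $\mathcal F_t$ is generated by $W$ and the initial conditions, which are independent of $W$. The vectors $I_n(\varphi)$ are centred Gaussians, independent across steps, with
$$\mathbb E\big[I_n(\varphi)I_n(\psi)^\top\big]=2\tau\operatorname{av}(\varphi\psi)\,I_d.$$
Constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, never depend on $\gamma$ or $h$.

### 2.3 Definition of the minimal error

Let $\mathcal I$ be the $\sigma$-field generated by $(x_0,v_0)$ and all $I_n(\varphi)$ with $n\ge0$ and $\varphi\in\mathcal S$. Since conditional expectation is the best estimator, we define
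$$e(\mathcal S)=\sup_{n\ge0}\big\|x_{t_n}-\mathbb E[x_{t_n}\mid\mathcal I]\big\|_{\mathbb L_2}.$$
Lower bounds on $e(\mathcal S)$ thus cover implicit, multistep and derivative-based methods, and methods that use independent randomness.

### 2.4 Derivation of the fitted method

Following Dalalyan and Riou-Durand (2020), set $q=v/\gamma$, $y=x+q$ and $z=(y,q)$. Variation of constants in (1) gives
$$\begin{aligned}
y_h&=y_0+I_0(\varphi_0)-\tau\operatorname{av}(\nabla f(x_s)),\\
q_h&=e^{-\theta}q_0+I_0(\varphi_0-\varphi_1)-\tau\operatorname{av}\big(e^{-\gamma(h-s)}\nabla f(x_s)\big).
\end{aligned}\tag{3}$$
For all $t\ge0$, it also gives
$$x_t=x_0+\varphi_1(t)q_0+U_t-\mathcal K[\nabla f(x)]_t, \tag{4}$$
where
$$U_t=\int_0^t\varphi_1(t-r)\,dB_r,\qquad \mathcal K[w]_t=\frac1\gamma\int_0^t\varphi_1(t-r)w_r\,dr.$$

Since $\operatorname{av}(U)=I_0(\varphi_2)$, the point $\bar X_0$ is the time average of the force-free path. That path deviates from its average by
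$$D_s=(a-e^{-\gamma s})q_0+U_s-\operatorname{av}(U).$$
The Itô isometry gives
$$\mathbb E\big[\operatorname{av}(D_sD_s^\top)\mid\mathcal F_0\big]=b^2q_0q_0^\top+2\tau\beta^2I_d=\mathbb E\big[S_0S_0^\top\mid\mathcal F_0\big], \tag{5}$$
which also shows that $\beta^2\ge0$. So the two points $\bar X_0\pm S_0$ reproduce the mean of the path exactly and its spread in expectation. The term $2\rho G_0^-$ accounts for the average displacement caused by the force.

Placing this last correction in the second stage alone is the idea of Scott et al. As $\theta\to0$, we recover their Gauss nodes and their coefficient $h^2/3$. As $\theta\to\infty$, we have $\beta^2\to1/6$, and the noise in the stages becomes that of the overdamped scheme in Li et al. (2019).

## 3. Error analysis

The last term in (2) cannot be removed by abandoning the grid or by choosing step sizes adaptively.

**Theorem 4 (Lower bound for adaptive algorithms).** Suppose that $f$ is not quadratic, and let $T\ge\gamma$ and $N\ge1$. An algorithm is given $f$, $(x_0,v_0)$ and the increments of $W$ outside $[T-\gamma,T]$. It then observes $N$ integrals $\int\phi_i\,dW$, where each scalar kernel $\phi_i\in L^2$ may depend on everything seen so far and on a random seed. Its output $\widehat X$ satisfies
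$$\|\widehat X-x_T\|_{\mathbb L_2}\ge c\,N^{-3/2}\,(1+N/\gamma^2)^{-2},$$
where $c>0$ depends only on $f$.

When $N\asymp1/\tau$, the right side is comparable to $\tau^{3/2}\omega^2=\delta^3\sqrt\omega$. At $T=\gamma$, Theorem 3 therefore shows that the bound is sharp in both $N$ and $\gamma$. The fitted method attains it whenever $\gamma h\ge1$. Theorem 4 is proved in Appendix D.

The analysis proceeds as follows.

- The fitted method contracts at rate $m\tau$ per step, while errors in $q$ alone decay at the faster rate $\omega$.
- We split the local error according to these two rates and accumulate the parts separately. This gives Theorem 2.
- The same two rates express $e(\mathcal S)$ through conditional variances over one step. Expanding those variances and applying Theorem 4 gives Theorem 3.

### 3.1 Exponential contractivity

Let $\Psi_n$ be the map $(Y_n,Q_n)\mapsto(Y_{n+1},Q_{n+1})$, and let $P=\operatorname{diag}(I_d,e^{-\theta}I_d)$.

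**Theorem 5 (Contractivity).** If $\tau\le1/8$, then for all $z,z'$ and every realisation of the noise,
$$|\Psi_n(z)-\Psi_n(z')|^2\le(1-\tfrac18m\tau)|z-z'|^2$$
and
$$|\Psi_n(z)-\Psi_n(z')-P(z-z')|\le C\tau|z-z'|, \tag{6}$$
where $C$ is absolute.

The step size restriction does not involve $m$. The proof is in Appendix B.

### 3.2 Local error estimates

**Theorem 6 (Local errors).** If $\tau\le1/8$, then
$$\Psi_n(z_{t_n})-z_{t_{n+1}}=\tau\,(E_n,\ aE_n+E_n'),\qquad E_n=\mu_n+\nu_n,\qquad E_n'=\mu_n'+\nu_n'.$$
All terms are $\mathcal F_{t_{n+1}}$-measurable, $\mu_n$ and $\mu_n'$ have mean zero given $\mathcal F_{t_n}$, and
$$\|\mu_n\|_{\mathbb L_2}\le C\Gamma\delta^2\sqrt\omega,\quad \|\nu_n\|_{\mathbb L_2}\le C\Gamma\delta^3,\quad \|\mu_n'\|_{\mathbb L_2}\le C\Gamma\delta\omega^{3/2},\quad \|\nu_n'\|_{\mathbb L_2}\le C\Gamma\delta\omega^2,$$
where $C$ is absolute.

This result and Theorem 2 are proved in Appendix C.

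### 3.3 Reduction to one step

For a random vector $Z$, write $Z^\perp=Z-\mathbb E[Z\mid z_0,\ I_0(\varphi):\varphi\in\mathcal S]$.

**Theorem 7 (One step determines the minimal error).** If $\tau\le1/400$, then
$$e(\mathcal S)\asymp\tau^{-1/2}\|y_h^\perp\|_{\mathbb L_2}+\omega^{-1/2}\|x_h^\perp\|_{\mathbb L_2},$$
with constants depending only on $m$.

This result and Theorem 3 are proved in Appendix E.

## 4. Examples

### 4.1 Comparing choices of Brownian integrals

The variables $(W_n,H_n,K_n)$ of QUICSORT encode the increment of $W$ and its first two time integrals. They correspond to $\mathcal S_{\rm poly}=\operatorname{span}\{1,s,s^2\}$.

The integrals proposed in Section 5 of Scott et al. have kernels $e^{-\gamma s}$, $\gamma^{-1}(1-e^{-\gamma s})$ and $\gamma^{-2}(1-e^{-\gamma s}(1+\gamma s))$. They correspond to $\mathcal S_{\exp}=\operatorname{span}\{1,e^{-\gamma s},se^{-\gamma s}\}$.

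**Corollary 8.** Under the assumptions of Theorem 3,
$$\inf_{\dim\mathcal S\le3}e(\mathcal S)\asymp\delta^3,\qquad e(\mathcal S_{\rm poly})\asymp\frac{\gamma^2h^3}{(1+\gamma h)^3}+\delta^3,\qquad e(\mathcal S_{\exp})\asymp\frac{\gamma h^3}{(1+\gamma h)^2}.$$
For each fixed $k\ge4$, we have $\inf_{\dim\mathcal S\le k}e(\mathcal S)\asymp\delta^3\sqrt\omega$.

*Proof.* Regard kernels as functions of $t=s/h\in[0,1]$. As $\theta\to0$, the normalised kernels $\varphi_0,\dots,\varphi_3$ converge to the normalised monomials $1,t,t^2,t^3$. Their Gram matrix is thus uniformly invertible for $\theta\le\theta_0$, where $\theta_0>0$ is absolute.

If $\dim\mathcal S\le3$, some unit vector in their span is orthogonal to $\mathcal S$. For $\theta\le\theta_0$ this forces $\max_jr_j\gtrsim1$, while for $\theta\ge\theta_0$ we have $\omega\asymp1$. In both cases (2) gives $e(\mathcal S)\gtrsim\delta^3$. Taking the span of the first three, or of all four, kernels $\varphi_j$ completes the claims about infima.

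The two distances needed below are positive continuous functions of $\theta$, so it suffices to examine $\theta\to0$ and $\theta\to\infty$. In the latter limit, unit vectors in $\operatorname{span}\{e^{-\theta t},te^{-\theta t}\}$ have $L^1$ norm $O(\theta^{-1/2})$, so they are asymptotically orthogonal to quadratics. We also use $\varphi_2=t-\varphi_1/\theta$ and $\|\varphi_1\|_h\asymp\|\varphi_2\|_h\asymp\omega$ (Appendix A).

For $\mathcal S_{\rm poly}$ we have $r_0=0$. The distance from $e^{-\theta t}$ to the quadratics is of order $\theta^3$ near zero and $\theta^{-1/2}$ near infinity. Hence $r_1\asymp\omega^2(1+\theta)^{-1/2}$ and $\delta r_1\asymp\gamma^2h^3(1+\theta)^{-3}$. Also $r_2\asymp r_1/\theta$ and $\delta\le\theta$, so $\delta^2r_2\lesssim\delta r_1$.

For $\mathcal S_{\exp}$ we have $r_0=r_1=0$. As $\theta\to0$, this space converges to the quadratics, and
$$\varphi_2-\theta^{-1}\big(1-e^{-\theta t}(1+\theta t)\big)=\tfrac16\theta^2t^3+O(\theta^3).$$
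As $\theta\to\infty$, we have $\operatorname{dist}(\varphi_2,\mathcal S_{\exp})=\operatorname{dist}(t,\mathcal S_{\exp})\to12^{-1/2}$. Hence $r_2\asymp\omega$. Since $\delta\le\omega$, we obtain $e(\mathcal S_{\exp})\asymp\delta^2\omega$, as claimed. ∎

In particular, the constant in the third order strong error bound for QUICSORT must grow at least like $\gamma^2$.

### 4.2 The proposed exponential variant

The exponential integrals carry enough information to gain one factor of $\gamma$. However, inserting them into QUICSORT as proposed fails at high friction.

With $\lambda_\pm=(3\pm\sqrt3)/6$, the position update of that scheme is
$$\begin{aligned}
L(s)&=X_n+\varphi_1(s)(V_n/\gamma+\alpha_1)+\varphi_2(s)\alpha_2,\\
X^{(1)}&=L(\lambda_-h),\qquad X^{(2)}=L(\lambda_+h)-\tau\varphi_1(h/3)\nabla f(X^{(1)}),\\
X_{n+1}&=L(h)-\tfrac\tau2\big(\varphi_1(\lambda_+h)\nabla f(X^{(1)})+\varphi_1(\lambda_-h)\nabla f(X^{(2)})\big).
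\end{aligned}$$
Here $\alpha_1,\alpha_2,\alpha_3$ are the three path increments of Scott et al., multiplied by $\sqrt{2/\gamma}$. They solve
$$\varphi(h)\alpha_1+\operatorname{av}(\varphi)\alpha_2+\varphi(0)\alpha_3=I_n(\varphi)\qquad\text{for all }\varphi\in\mathcal S_{\exp}.$$

**Proposition 9.** Let $d=1$ and $f(x)=x^2/2$, and fix $\tau\in(0,1]$. For this scheme, the 2-Wasserstein distance between the law of $X_n$ and $p$ tends to infinity as $\gamma\to\infty$, uniformly over $n\ge1$.

*Proof.* Apply the linear conditions to $\varphi_1$ and to $\kappa(s)=\theta\gamma se^{-\gamma s}$:
$$(1-e^{-\theta})\alpha_1+(1-a)\alpha_2=I_n(\varphi_1),\qquad \theta^2e^{-\theta}\alpha_1+\big(1-e^{-\theta}(1+\theta)\big)\alpha_2=I_n(\kappa).$$
The variance of $I_n(\varphi_1)$ is bounded, and that of $Z=I_n(\kappa)$ is asymptotic to $\tau\theta/2$. Thus $\alpha_1=-Z$ and $\alpha_2=Z$, up to $o(\sqrt\theta)$ in $\mathbb L_2$.

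To the same accuracy, the new noise contributes $-\lambda_+Z$ to $X^{(1)}$, $(\tau\lambda_+-\lambda_-)Z$ to $X^{(2)}$ and $\frac\tau2(1-\tau\lambda_+)Z$ to $X_{n+1}$. Therefore
$$\operatorname{Var}(X_{n+1}\mid\mathcal F_{t_n})\sim\tfrac18\tau^4(1-\tau\lambda_+)^2\gamma^2.$$
The Wasserstein distance is at least $\|X_{n+1}\|_{\mathbb L_2}-1$. ∎

## 5. Conclusion and future work

At the cost per step of QUICSORT, the optimal strong error is $h^3/(1+\gamma h)^{3/2}$, and the fitted method attains it. A larger fixed number of Brownian integrals, even if chosen adaptively, gains at most a factor of order $\sqrt\omega$. This gain disappears once $\gamma h\ge1$.

Our lower bounds concern the strong error, through which Scott et al. control the Wasserstein distance. Apart from Proposition 9, they do not limit the sampling error, which can be smaller (Chen et al., 2026). Their constants depend on $f$, so they do not show that the factor $d^{3/2}$ is sharp. Finally, the last row of Table 1 is attained here by conditional expectation. We have not given a practical method that reaches it uniformly in $\gamma$.

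## Appendix A. Preliminary estimates

Let $\tau\le1/8$. Since $\theta=\gamma^2\tau\ge4\tau$, we have
$$\tau\le\delta\le\omega,\qquad \omega/\gamma\le\delta,\qquad \omega\le1-e^{-\theta}\le2\omega.$$
Concavity gives $\omega s/h\le\varphi_1(s)\le2\omega$ on $[0,h]$. Consequently, $\|\varphi_j\|_h\asymp\omega$ for $j=1,2,3$, and
$$1-a,\ \ |e^{-\gamma s}-a|,\ \ b,\ \ \beta\ \le2\omega,\qquad a^2+b^2\le1,\qquad \rho\le\min(\tau/2,2\delta^2).$$
On $[0,h]$, the kernel of $\mathcal K$ is non-negative and has mass at most $2\delta^2\le1/4$.

At stationarity, $\|v_t\|_{\mathbb L_6}$ and $\|\nabla f(x_t)\|_{\mathbb L_6}$ are at most $15^{1/6}\sqrt d$ (Scott et al., 2025, Appendix A). Hence, for $s\le h$ and an absolute $C$,
$$\|\omega q_0\|_{\mathbb L_6}\le C\sqrt d\,\delta,\qquad \|U_s\|_{\mathbb L_6}+\|\beta I_0(\varphi_0)\|_{\mathbb L_6}\le C\sqrt d\,\delta\sqrt\omega,\qquad \|\mathcal K[\nabla f(x)]_s\|_{\mathbb L_6}\le C\sqrt d\,\delta^2. \tag{7}$$

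## Appendix B. Exponential contractivity of the fitted method

*Proof of Theorem 5.* Let $(y,q)=z-z'$. Let $\xi_\pm$ be the differences between the stage positions, and $g_\pm$ the differences between the gradients. The noise cancels, so
$$\xi_-=y-(a+b)q,\qquad \xi_+=y-(a-b)q-2\rho g_-.$$
Since $|g_\pm|\le|\xi_\pm|$, (6) follows.

Set $G^2=\frac12(|g_-|^2+|g_+|^2)$ and $A=\frac12(\langle\xi_-,g_-\rangle+\langle\xi_+,g_+\rangle)$. The Hessian bounds give $A\ge G^2$ and $A\ge\frac m2|\xi_-|^2$.

Expand the squared norm of the new difference $(y',q')$, and express $y$ through $\xi_\pm$ in each product $\langle y,g_\pm\rangle$. The coefficient of $-\tau\langle q,g_\pm\rangle$ is then
$$(1+e^{-\theta})a\mp(1-e^{-\theta})b,$$
which has modulus at most $2$. The terms quadratic in $g_\pm$ total at most $(2\tau^2+2\tau\rho)G^2\le3\tau^2G^2$. Thus
$$|y'|^2+|q'|^2\le|y|^2+e^{-2\theta}|q|^2-2\tau A+4\tau|q|G+3\tau^2G^2.$$
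We have $4|q|G\le G^2+4|q|^2$, and $e^{-2\theta}\le e^{-8\tau}\le1-5\tau$ for $\tau\le1/8$. It follows that
$$|y'|^2+|q'|^2\le|y|^2+|q|^2-\tau\big(\tfrac58A+|q|^2\big).$$
Finally, $(a+b)^2\le2$ gives
$$|y|^2+|q|^2\le2|\xi_-|^2+5|q|^2\le\tfrac8m\big(\tfrac58A+|q|^2\big).\qquad∎$$

## Appendix C. Local and global error bounds

In this appendix, $O(\cdot)$ denotes an $\mathbb L_2$ bound with an absolute constant.

*Proof of Theorem 6.* By stationarity, take $n=0$, start the method at $z_0$ and drop the step index. By (3), the stated identity holds with
$$E=\operatorname{av}(\nabla f(x_s))-\tfrac12(G^-+G^+),\qquad E'=\operatorname{av}\big((e^{-\gamma(h-s)}-a)\nabla f(x_s)\big)-\tfrac b2(G^+-G^-).$$
Write $F_s=\mathcal K[\nabla f(x)]_s$, so that $x_s=\bar X+D_s-F_s$. By (7), the $\mathbb L_6$ norms of $D_s$, $S$ and $\bar X-x_0$ are at most $C\sqrt d\,\delta$. Those of $F_s$ and $\rho G^-$ are at most $C\sqrt d\,\delta^2$. Let $\mathcal H=\nabla^2f(x_0)$ and $\mathcal T=\nabla^3f(x_0)$.

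*The term $E$.* Expand every gradient to second order about $\bar X$. The remainders are $O(M_3d^{3/2}\delta^3)$, and the constant terms cancel.

Since $\operatorname{av}(D)=0$, the linear terms sum to $\nabla^2f(\bar X)(\rho G^--\operatorname{av}F)$. Now $\operatorname{av}F$ equals $\rho$ times a weighted average of the gradients $\nabla f(x_r)$, and each of these is $G^-+O(\sqrt d\,\delta)$. So the linear terms are $O(\sqrt d\,\delta^3)$.

In the quadratic terms, dropping $F_s$ and $\rho G^-$ costs $O(M_2d\delta^3)$. Replacing $\nabla^3f(\bar X)$ by $\mathcal T$ costs $O(M_3d^{3/2}\delta^3)$. Hence $E=\mu+O(\Gamma\delta^3)$, where
$$\mu=\tfrac12\big(\operatorname{av}\mathcal T(D_s,D_s)-\mathcal T(S,S)\big).$$
By (5), $\mu$ has conditional mean zero. The terms quadratic in $q_0$ cancel, so each remaining term contains a noise factor. Therefore (7) gives $\mu=O(M_2d\,\delta^2\sqrt\omega)$.

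*The term $E'$.* Its weights sum to zero and are bounded by $2\omega$. Linearising $\nabla f$ about $x_0$ gives
$$E'=\mathcal H\Big(\operatorname{av}\big((e^{-\gamma(h-s)}-a)D_s\big)-bS\Big)+O(\Gamma\omega\delta^2).$$
Let $\mu'$ be the part of the first term that is linear in the noise. It has conditional mean zero and is $O(\sqrt d\,\delta\omega^{3/2})$.

The functions $e^{-\gamma(h-s)}-a$ and $a-e^{-\gamma s}$ both have norm $b$. So the coefficient of $\mathcal Hq_0$ equals
$$-\tfrac12\big\|e^{-\gamma(h-s)}+e^{-\gamma s}-2a\big\|_h^2.$$
The function inside this norm has average zero and differs from $-\varphi_1(s)\varphi_1(h-s)$ by a constant. It is therefore bounded by $4\omega^2$, and the $q_0$ term is $O(\sqrt d\,\delta\omega^3)$. Since $\delta\le\omega$, we obtain $E'=\mu'+O(\Gamma\delta\omega^2)$. ∎

*Proof of Theorem 2.* We first absorb the errors $E_n'$. Let $\chi_0=0$ and $\chi_{n+1}=e^{-\theta}\chi_n+\tau E_n'$. The $\mu_n'$ are orthogonal and $1-e^{-\theta}\ge\omega$, so
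$$\|\chi_n\|_{\mathbb L_2}\le C\Gamma\tau\big(\omega^{-1/2}\delta\omega^{3/2}+\omega^{-1}\delta\omega^2\big)=2C\Gamma\delta^3.$$
Set $\tilde z_n=z_{t_n}+(0,\chi_n)$, which is $\mathcal F_{t_n}$-measurable. Theorem 6 and (6) give
$$\Psi_n(\tilde z_n)-\tilde z_{n+1}=\tau(\mu_n,a\mu_n)+O(\tau\Gamma\delta^3),\qquad \tau\mu_n=O(\sqrt\tau\,\Gamma\delta^3).$$

We conclude with the standard mean-square argument (Milstein and Tretyakov, 2004). Let $Z_n=(Y_n,Q_n)$ and $\epsilon_n=\|Z_n-\tilde z_n\|_{\mathbb L_2}$. By (6),
$$\Psi_n(Z_n)-\Psi_n(\tilde z_n)=P(Z_n-\tilde z_n)+O(\tau\epsilon_n),$$
and the first term on the right is orthogonal to $(\mu_n,a\mu_n)$. Theorem 5 and Young's inequality now yield
$$\epsilon_{n+1}^2\le(1-\tfrac18m\tau)\epsilon_n^2+C\tau\Gamma\delta^3\epsilon_n+C\tau\Gamma^2\delta^6\le(1-\tfrac1{16}m\tau)\epsilon_n^2+\frac{C'\tau\Gamma^2\delta^6}{m}.$$
Iterating gives $\epsilon_n\le e^{-mn\tau/32}\epsilon_0+C\Gamma\delta^3/m$. The result follows because $\epsilon_0=\|X_0-x_0\|_{\mathbb L_2}$ and $|X_n-x_{t_n}|\le\sqrt2|Z_n-\tilde z_n|+|\chi_n|$. ∎

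## Appendix D. The lower bound for adaptive algorithms

*Proof of Theorem 4.* Since $f$ is not quadratic and $\nabla^3f$ is symmetric, there is a unit vector $\mathbf e$ such that $g=\partial_{\mathbf e}^3f$ is not identically zero. The function $g$ is bounded by $M_2$ and is $M_3$-Lipschitz.

We will choose a small $c_0\le1/8$ and a large even integer $K$. The constants $C$ below depend on $f$ but not on $c_0$ or $K$. Reveal the noise up to time $T-c_0\gamma$ to the algorithm. By stationarity, we may then assume $T=c_0\gamma$. Divide $[0,T]$ into $n=KN$ steps of length $h$, so that $\tau=c_0/n$.

*Step 1: localised directions in the noise.* Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$. For $0\le i<n$, put $\chi_i(t)=\chi(t/h-i)$ and $\ell_i=\chi_i+\dot\chi_i/\gamma$. Integration by parts gives
$$\int_0^t\varphi_1(t-r)\dot\ell_i(r)\,dr=\chi_i(t),\qquad \int\dot\ell_i^{\,2}\asymp h^{-1}\omega^{-2}.$$
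The $\dot\ell_i$ have disjoint supports. We can therefore write
$$B=B^0+\eta\,\mathbf e\sum_i\zeta_i\ell_i,\qquad \eta\asymp\sqrt\tau\,\omega,$$
where $\zeta\sim\mathcal N(0,I_n)$ is independent of $B^0$. In (4), the part of $U$ that depends on $\zeta$ is $\eta\mathbf e\sum_i\zeta_i\chi_i$.

Let $\mathcal G$ be generated by all the randomness other than $\zeta$, and reveal it too. Given $\mathcal G$, the quantity $\Phi=\langle\mathbf e,x_T\rangle$ is a $C^2$ function of $\zeta$.

*Step 2: the Hessian of $\Phi$ is nearly diagonal.* For a path $w$, let $|w|_1=\gamma^{-1}\int_0^T|w_t|\,dt$ and $|w|_\infty=\sup_{t\le T}|w_t|$. With $\bar\varphi=\varphi_1(T)\le1$, we have
$$|\mathcal K[w]|_\infty\le\bar\varphi|w|_1,\qquad |w|_1\le c_0|w|_\infty.$$
Differentiating (4), the first and second derivatives of $x$ with respect to $\zeta$ satisfy
$$\xi^i=\eta\mathbf e\chi_i-\mathcal K[\nabla^2f(x)\xi^i],\qquad \xi^{ij}=-\mathcal K[\nabla^2f(x)\xi^{ij}+w^{ij}],$$
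where $w^{ij}=\nabla^3f(x)(\xi^i,\xi^j)$.

The first equation gives $|\xi^i|_1\le C\eta\tau$, and then $|\xi^i-\eta\mathbf e\chi_i|_\infty\le C\eta\tau$. Hence
$$\big|w^{ij}-\mathbf 1_{i=j}\,\eta^2\chi_i^2\,\nabla^3f(x)(\mathbf e,\mathbf e)\big|_1\le C\eta^2\tau^2.$$
The second equation gives $|\xi^{ij}|_\infty\le2\bar\varphi|w^{ij}|_1$, and then $|\xi^{ij}+\mathcal K[w^{ij}]|_\infty\le2c_0\bar\varphi|w^{ij}|_1$. So, pathwise,
$$\Big|\partial_i\partial_j\Phi+\mathbf 1_{i=j}\,\eta^2\mathcal K[\chi_i^2g(x)]_T\Big|\le C\bar\varphi\eta^2\tau\,(c_0\mathbf 1_{i=j}+\tau). \tag{8}$$

Let $g_i=\mathbb E[g(x_{t_i})\mid\mathcal G]$. Every $\chi_j$ vanishes at $t_i$, so $|\xi^j_{t_i}|\le C\eta\tau$. The Gaussian Poincaré inequality gives $\|g(x_{t_i})-g_i\|_{\mathbb L_2}\le C\eta\tau\sqrt n$. By (4) and (7), $\|x_t-x_{t_i}\|_{\mathbb L_2}\le C\delta$ on step $i$. Thus $\|g(x_t)-g_i\|_{\mathbb L_2}\le C\sqrt{c_0}$ on that step.

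Set $k_i=\mathcal K[\chi_i^2]_T/(\tau\bar\varphi)\in[0,1]$. Concavity of $\varphi_1$ gives $k_i\ge1/2$ for $i<n/2$. With the $\mathcal G$-measurable matrix $\Lambda=\operatorname{diag}(k_ig_i)$, (8) becomes
$$\nabla_\zeta^2\Phi=-\bar\varphi\eta^2\tau(\Lambda+R),\qquad (\mathbb E\|R\|_F^2)^{1/2}\le C\big(\sqrt{c_0n}+n\tau\big)\le C'\sqrt{c_0n}.$$
Moreover, $\|\Lambda\|_{\rm op}\le M_2$ and
$$(\mathbb E\|\Lambda\|_F^2)^{1/2}\ge\sqrt{n/8}\,\big(\|g\|_{L^2(p)}-C\sqrt{c_0}\big).$$

*Step 3: conditioning on the observations.* Given $\mathcal G$, each observation reveals at most one linear functional of $\zeta$. Let $\mathcal O$ be generated by $\mathcal G$ and all the observations. Conditioning on them one at a time shows that $\zeta$ is Gaussian given $\mathcal O$, with covariance an orthogonal projection $\Pi$ of corank at most $N$. This is the usual treatment of adaptive Gaussian information (Traub et al., 1988).

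Keeping only the second order Hermite coefficients of $\Phi$ gives
$$\operatorname{Var}(\Phi\mid\mathcal O)\ge\tfrac12\big\|\Pi\,\mathbb E[\nabla_\zeta^2\Phi\mid\mathcal O]\,\Pi\big\|_F^2.$$
Since $\|\Lambda-\Pi\Lambda\Pi\|_F\le2M_2\sqrt N$, Step 2 and Jensen's inequality yield
$$\|\widehat X-x_T\|_{\mathbb L_2}\ge\bar\varphi\eta^2\tau\sqrt{\frac n2}\left(\frac{\|g\|_{L^2(p)}}{\sqrt8}-C\sqrt{c_0}-\frac{2M_2}{\sqrt K}\right).$$
Choose $c_0$ and $K$, depending only on $f$, so that the bracket is positive. As $\bar\varphi\ge1-e^{-4c_0}$, the right side is at least $c\,\tau^{3/2}\omega^2$. Substituting $\tau=c_0/(KN)$ and $\omega^{-1}=1+KN/(c_0\gamma^2)$ completes the proof. ∎

## Appendix E. The minimal error

**Lemma 10.** Let $\tau\le1/400$. Drive two solutions of (1) with the same Brownian motion, from deterministic points that differ by $(\Delta y,\Delta q)$. Let $\xi_t$ be the difference of their positions. Then, with constants depending only on $m$,
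$$\sum_{j\ge0}|\mathbb E\xi_{t_j}|^2\ \asymp\ \sum_{j\ge0}\mathbb E|\xi_{t_j}|^2\ \asymp\ \tau^{-1}|\Delta y|^2+\omega^{-1}|\Delta q|^2.$$

*Proof.* By Jensen's inequality, it suffices to bound the second sum above and the first sum below.

*Upper bound.* The differences $(\hat y,\hat q)$ solve
$$\dot{\hat y}=-\gamma^{-1}\mathcal H_t(\hat y-\hat q),\qquad \dot{\hat q}=-\gamma\hat q-\gamma^{-1}\mathcal H_t(\hat y-\hat q),$$
where $\mathcal H_t$ is an averaged Hessian, so that $mI_d\preceq\mathcal H_t\preceq I_d$. Every solution of this linear system satisfies
$$\frac d{dt}\big(|\hat y|^2+|\hat q|^2\big)\le-\frac2\gamma\big(m|\hat y|^2+(\gamma^2-1)|\hat q|^2\big),$$
so its norm decays at rate at least $m/\gamma$. The pair $(\hat y,\hat q-e^{-\gamma t}\Delta q)$ solves the same system with a forcing of norm at most $\sqrt2\gamma^{-1}e^{-\gamma t}|\Delta q|$. Duhamel's formula gives
$$|\xi_t|\le e^{-\gamma t}|\Delta q|+\sqrt2\,e^{-mt/\gamma}\big(|\Delta y|+2\gamma^{-2}|\Delta q|\big). \tag{9}$$
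Squaring and summing proves the upper bound, since $\gamma^{-4}\tau^{-1}\le\theta^{-1}\le\omega^{-1}$.

*Lower bound.* Write $\Sigma=\sum_j|\mathbb E\xi_{t_j}|^2$ and $A=|\Delta y|+|\Delta q|$. By (9), $|\xi_t|\le2A$. By (4),
$$\xi_t=\Delta y-e^{-\gamma t}\Delta q+R_t,\qquad |R_t|\le\frac{\varphi_1(t)}\gamma\int_0^t|\xi_r|\,dr. \tag{10}$$

Let $J=\lceil1/(400\theta)\rceil$. Then $J\tau\le1/200$, $J\gtrsim1/\omega$ and $\varphi_1(t_J)\gtrsim1$. For $t\le2t_J$, we have $|R_t|\le8\varphi_1(t_J)J\tau A$.

Fix $0\le j<J$, so that $\gamma t_j\le1$. Subtracting (10) at $t_j$ from (10) at $t_{j+J}$ and taking expectations gives
$$|\Delta q|\le C\big(|\mathbb E\xi_{t_j}|+|\mathbb E\xi_{t_{j+J}}|\big)+44J\tau A.$$
Also $|\Delta y|\le|\mathbb E\xi_{t_j}|+|\Delta q|+8J\tau A$. Since $96J\tau\le1/2$, these inequalities imply $A\lesssim|\mathbb E\xi_{t_j}|+|\mathbb E\xi_{t_{j+J}}|$. Summing squares over $j<J$ yields $\omega^{-1}A^2\lesssim\Sigma$.

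For $t\le\gamma/4$, (9) gives $|R_t|\le\frac12|\Delta y|+2\gamma^{-2}|\Delta q|$. Thus
$$\tfrac12|\Delta y|\le|\mathbb E\xi_t|+(e^{-\gamma t}+2\gamma^{-2})|\Delta q|.$$
The number of grid points in $[0,\gamma/4]$ is of order $1/\tau$. Summing squares over them gives $\tau^{-1}|\Delta y|^2\lesssim\Sigma+\omega^{-1}|\Delta q|^2\lesssim\Sigma$. ∎

*Proof of Theorem 7.* On each step, the noise is the sum of its observed Gaussian projection and an independent hidden part. Let $z_h'$ be obtained from $z_h$ by resampling the hidden part of the first step. Let $\xi$ be as in Lemma 10, started from the pair $(z_h,z_h')$. We claim that
$$\frac12\sum_{j<n}\mathbb E\big|\mathbb E[\xi_{t_j}\mid z_h,z_h']\big|^2\le\mathbb E\big|x_{t_n}-\mathbb E[x_{t_n}\mid\mathcal I]\big|^2\le\frac12\sum_{j<n}\mathbb E|\xi_{t_j}|^2. \tag{11}$$

The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of the mean square changes caused by resampling each variable. Apply it to the hidden parts, conditionally on $\mathcal I$. By stationarity, this gives the right inequality.

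For the left inequality, let $\mathcal G_i$ be generated by $\mathcal F_{t_i}$ and the observations on step $i$. For $i<n$, put
$$\Delta_i=\mathbb E[x_{t_n}\mid\mathcal F_{t_{i+1}}]-\mathbb E[x_{t_n}\mid\mathcal G_i].$$
Later observations are independent of $\mathcal F_{t_{i+1}}$, so $\mathbb E[\Delta_i\mid\mathcal G_i\vee\mathcal I]=0$. The $\Delta_i$ are therefore orthogonal to each other and to all $\mathcal I$-measurable vectors. They also satisfy $\mathbb E\langle x_{t_n},\Delta_i\rangle=\mathbb E|\Delta_i|^2$.

Bessel's inequality now bounds the middle term of (11) below by $\sum_i\mathbb E|\Delta_i|^2$. By the Markov property and stationarity, $\mathbb E|\Delta_i|^2$ equals the term with $j=n-1-i$ on the left of (11). This proves the claim.

Let $n\to\infty$ and apply Lemma 10 to obtain
$$e(\mathcal S)^2\asymp\tau^{-1}\|y_h^\perp\|_{\mathbb L_2}^2+\omega^{-1}\|q_h^\perp\|_{\mathbb L_2}^2.$$
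Since $x=y-q$ and $\tau\le\omega$, we may replace $q_h$ by $x_h$. ∎

*Proof of Theorem 3.* Constants may now depend on $f$ and $k$. Write $I=I_0$, $\mathcal H=\nabla^2f(x_0)$ and $\mathcal T=\nabla^3f(x_0)$.

*Step 1: expansion in the noise.* Let $(x^0,y^0)$ be the solution from $z_0$ with the noise switched off. By (4), (7) and the bound on the mass of $\mathcal K$, the following hold in $\mathbb L_6$, uniformly for $s\le h$:
$$x_s^0-x_0=\varphi_1(s)q_0+O(\delta^2),\qquad x_s-x_s^0=U_s+O(\delta^3\sqrt\omega).$$
Expand $\nabla f$ about $x_s^0$, and then $\nabla^2f(x_s^0)$ about $x_0$. In $\mathbb L_2$, this gives
$$\nabla f(x_s)-\nabla f(x_s^0)=\mathcal HU_s+\varphi_1(s)\mathcal T(q_0,U_s)+O(\delta^2\omega),$$
where the middle term is $O(\delta^2\sqrt\omega)$. Substituting into (3) and (4) and using Fubini's theorem,
$$\begin{aligned}
y_h-y_h^0&=I(\varphi_0)-\tau\mathcal HI(\varphi_2)-\tau\mathcal T(q_0,I(\psi_1))+O(\delta^4),\\
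x_h-x_h^0&=I(\varphi_1)-\tau\mathcal HI(\psi_2)+O(\delta^4\sqrt\omega),
\end{aligned}\tag{12}$$
where
$$\psi_1(s)=\frac1h\int_0^s\varphi_1(h-s+r)\varphi_1(r)\,dr,\qquad \psi_2(s)=\frac1h\int_0^s\varphi_1(s-r)\varphi_1(r)\,dr.$$
After multiplication by the weights in Theorem 7, both remainders in (12) are $O(\delta^3\sqrt\omega)$.

*Step 2: the terms cannot cancel.* Applying $\perp$ to (12) removes $x_h^0$ and $y_h^0$. It replaces each kernel $\varphi$ by its component $\varphi^\perp$ orthogonal to $\mathcal S$, and it does not enlarge the remainders.

Since $\mathcal H$ is independent of the noise, any two kernels satisfy
$$\|I(\varphi)-\mathcal HI(\psi)\|_{\mathbb L_2}^2=\|I(\varphi)-(\mathbb E\mathcal H)I(\psi)\|_{\mathbb L_2}^2+2\tau\|\psi\|_h^2\,\mathbb E\|\mathcal H-\mathbb E\mathcal H\|_F^2.$$
The last expectation is positive because $f$ is not quadratic. The whole expression is therefore comparable to $\tau(\|\varphi\|_h^2+\|\psi\|_h^2)$.

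The term $\mathcal T(q_0,I(\psi_1^\perp))$ is odd in $v_0$, so it is orthogonal to the other explicit terms. Its squared norm is $2\tau\gamma^{-2}\|\psi_1^\perp\|_h^2\,\mathbb E\|\mathcal T\|_F^2$. Theorem 7 now gives
$$c\mathcal L-C\delta^3\sqrt\omega\le e(\mathcal S)\le C\mathcal L+C\delta^3\sqrt\omega,$$
where
$$\mathcal L=r_0+\delta r_1+\delta^2r_2+\frac\tau\gamma\|\psi_1^\perp\|_h+\frac{\delta^3}{\omega^2}\|\psi_2^\perp\|_h.$$

Apply Theorem 4 at a grid time $T\ge\gamma$ with $N=k\lceil1/\tau\rceil$. It gives $e(\mathcal S)\gtrsim\delta^3\sqrt\omega$. Hence $e(\mathcal S)\asymp\mathcal L+\delta^3\sqrt\omega$.

*Step 3: replacing $\psi_1$ and $\psi_2$ by $\varphi_3$.* We have $|\psi_i|\le4\omega^2$ and $\tau/\gamma\le\delta^3/\omega^2$. If $\theta\ge1$, the last two terms of $\mathcal L$ and the term $\delta^3r_3$ are all $O(\delta^3\sqrt\omega)$, and (2) follows.

If $\theta\le1$, then $\varphi_1(s)=\theta s/h+O(\theta^2)$. Integration gives, uniformly on $[0,h]$,
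$$\psi_1=\theta(\varphi_2-\varphi_3)+O(\theta^3),\qquad \psi_2=\theta\varphi_3+O(\theta^3).$$
The last term of $\mathcal L$ is thus comparable to $\delta^3r_3$, up to an additive $O(\delta^3\theta)$. The term before it is $O(\delta^3(r_2+r_3+\theta))$. Since $\theta\lesssim\sqrt\omega$ in this range, (2) follows again. ∎
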